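# Sharp Error Amplification in Recursive Diffusion Forecasting Below, At, and Above the Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A recursive generative forecaster feeds its own samples into a recurrent state, so one-step errors can compound. Zhou et al. (2026) bound the amplification by $1/(1-\kappa)$ when a feedback gain $\kappa$ is below one, and obtain no guarantee otherwise. We ask what the best horizon-uniform amplification factor is at every gain, once the sampler's Gaussian noise is taken into account. **Methodology/results:** Let $\rho$ be the contraction factor of the recurrent update, let $\ell$ be the ratio of the generator's range to its noise level, and let $\Lambda=\ell^2/(1-\rho)$. We prove a dimension-free bound for all $\kappa$ that contains the earlier theorem, and we complement it with lower bounds. For $\kappa\le1$ and $\ell\ge1$, the optimal factor is $\min\{1/(1-\kappa),\Lambda\}$ up to absolute constants. For $\kappa>1$ it is finite but exponential in $\ell^2$. We find the exact exponential rate for every $\rho$ when $\kappa\le2$, and locate it within an additive constant for larger gains. Letting $\ell\to\infty$ and then $\rho\to1$, the logarithm of the optimal factor is asymptotic to $\Psi(\kappa)\Lambda/8$, where $\Psi(\kappa)=2(1-1/\kappa)$ for $1<\kappa\le2$ and $\Psi(\kappa)=1+\log(\kappa/2)$ for $\kappa\ge2$. **Managerial implications:** Operating at the stability margin has a polynomial worst-case cost. Beyond it, a forecaster can remain in the wrong demand regime for an exponentially long time.

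## 1. Introduction

Generative forecasters such as TimeGrad (Rasul et al. 2021) and the Conditional Diffusion Life-cycle Forecaster (CDLF) of Zhou et al. (2026) build a demand path one period at a time. A diffusion model draws the next outcome, and a recurrent network absorbs that draw. Before a product is launched there are no observations to correct the state, so the reliability of the forecast depends on how this loop treats small errors.

### 1.1. From a sufficient margin to the optimal amplification factor

The main theorem of Zhou et al. (2026) bounds the worst Wasserstein forecast error over the horizon by

$$
\overline\Delta\le\frac{1}{1-\kappa}\Big(\varepsilon_{\rm gen}+\frac{L_P}{1-\rho}\varepsilon_f+L_PE_0\Big),\qquad\text{provided }\ \kappa:=\frac{L_PL_x}{1-\rho}<1. \tag{1}
$$

The bracket collects the generator, transition and initial errors, and $L_P,L_x,\rho$ are Lipschitz constants. The condition $\kappa<1$ excludes any demand process in which a lasting rise in sales produces an equal or larger rise in expected sales. Such self-reinforcement is a natural feature of a product's takeoff.

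Zhou et al. describe the condition as necessary, and for linear dynamics with unbounded range the error does diverge without it. A diffusion forecaster, however, injects Gaussian noise, and a gated recurrent state is bounded. This leads to the question studied here: *what is the smallest constant that can replace $1/(1-\kappa)$ in (1) for such forecasters?*

### 1.2. A single bound with three regimes

We replace $1/(1-\kappa)$ by a factor $\mathcal A$ computed from a one-dimensional Markov chain (Theorem 1). We then compare $\mathcal A$ with the best possible factor $\mathcal A^\star$ (Theorems 2 and 3). Table 1 summarizes the outcome.

**Table 1.** Worst-case amplification. In the last two rows, $\ell\to\infty$ first and then $\rho\to1$.

| Gain | Zhou et al. (2026) | Optimal factor $\mathcal A^\star$ |
|---|---|---|
| $\kappa<1$ | at most $1/(1-\kappa)$ | $\asymp\min\{1/(1-\kappa),\Lambda\}$ for $\ell\ge1$ |
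| $\kappa=1$ | no bound | $\asymp\Lambda$ for $\ell\ge1$ |
| $1<\kappa\le2$ | no bound | $\log\mathcal A^\star\sim(1-1/\kappa)\Lambda/4$ |
| $\kappa\ge2$ | no bound | $\log\mathcal A^\star\sim(1+\log(\kappa/2))\Lambda/8$ |

The qualitative principle that noise can substitute for contraction is well established. Our contribution is to determine the size of the optimal constant, including the critical window at $\kappa=1$, the exponential rate, and a second transition at $\kappa=2$. The upper bounds allow multimodal generators that are regular only in Wasserstein distance, and they do not depend on any dimension.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the construction and the theorems. Section 5 describes the extremal forecasters, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Work

Three lines of research bear on the question.

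### 2.1. Error Bounds for Recursive Generative Forecasters

Like (1), the rollout bounds of Chen and Deng (2026) and Horváth (2026) are uniform in time when an effective contraction coefficient is below one. Armegioiu (2026) propagates a one-step Wasserstein defect with a growth factor at each step. Strasman et al. (2026) obtain forgetting from noise, but within a single pass of the diffusion sampler. Rudolf and Schweizer (2018) turn Wasserstein ergodicity of a Markov chain into a perturbation bound by telescoping. We use the same telescoping. In their bound the ergodicity constants are inputs, whereas our task is to find how bad they can be.

### 2.2. Observation-driven Time Series

In statistical terms, CDLF is an observation-driven model. Douc et al. (2013), Doukhan and Neumann (2019) and Doukhan et al. (2020) prove ergodicity of such models when the update contracts only in the latent state and the output law is regular in total variation. For finite alphabets, Truquet (2020) builds on Bressaud et al. (1999) to prove perturbation bounds that are linear in the one-step error and uniform in time.

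These papers try to make two outputs equal at every step. We borrow that strategy for the simple estimate (7). Its exponent stays positive as $\kappa\downarrow1$, while the true exponent tends to zero. To our knowledge, this literature does not identify the worst-case constant.

### 2.3. Reflection Couplings and Metastability

Reflection coupling is due to Lindvall and Rogers (1986). Eberle (2016) and Eberle and Majka (2019) combine it with concave distances. The closest method to ours is that of Durmus et al. (2021), who compare two Gaussian autoregressions with uniformly close drifts by dominating their distance almost surely with a scalar chain.

In our setting the noise does not act directly on the state, and Wasserstein regularity controls distances only in expectation. We therefore use a comparison in the increasing concave order. Our lower bounds follow the energy-barrier view of metastability in Freidlin and Wentzell (2012). The quadratic estimate in Lemma C.2 is in the spirit of the absolute stability criterion of Popov (1961).

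## 3. Problem Formulation

We use the model of Zhou et al. (2026), with the static context suppressed and the first forecast period numbered $1$. Outcomes lie in $\mathbb R^D$ with the Euclidean norm $|\cdot|$. Latent states lie in a Borel subset $\mathcal H$ of a finite-dimensional space with an arbitrary norm $\|\cdot\|$. The trained and benchmark rollouts are

$$
\hat x_t\sim p_\theta(\cdot\mid\hat h_{t-1}),\quad \hat h_t=f_\phi(\hat h_{t-1},\hat x_t);\qquad x_t\sim p_t^\star(\cdot\mid h^\star_{t-1}),\quad h_t^\star=f^\star(h^\star_{t-1},x_t).
$$

Both transitions map into $\mathcal H$. All maps and kernels are Borel, and the kernels have finite first moments. The three sources of error are

$$
\varepsilon_{\rm gen}=\sup_{t,h}W_1\big(p_\theta(\cdot\mid h),p_t^\star(\cdot\mid h)\big),\qquad \varepsilon_f=\sup_t\mathbb E\|f_\phi(h^\star_{t-1},x_t)-f^\star(h^\star_{t-1},x_t)\|,
$$

and $E_0=\mathbb E\|\hat h_0-h_0^\star\|$. The forecast error is

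$$
\Delta_t=\mathbb E\,W_1\big(p_\theta(\cdot\mid\hat h_{t-1}),p_t^\star(\cdot\mid h^\star_{t-1})\big),\qquad\overline\Delta=\max_{1\le t\le T}\Delta_t .
$$

The quantity $\Delta_t$ depends on how the two rollouts are coupled, and the proof of (1) selects one coupling. Our upper bounds also hold for a coupling that we construct, while our lower bounds hold for every coupling. Convexity of $W_1$ gives, for any coupling,

$$
\Delta_t\ge W_1\big(\mathrm{Law}(\hat x_t),\mathrm{Law}(x_t)\big). \tag{2}
$$

We prove the lower bounds for the right side of (2). The results therefore apply equally to this coupling-free error.

## 4. Methodology

### 4.1. Method Overview

The proof of (1) minimizes the expected distance between the two next outcomes. With Gaussian noise, one can keep the same bound on this expectation while making the distance random: it is sometimes zero and sometimes larger. If the generator's response saturates, future error is a concave function of the present distance, so this randomization helps. A scalar chain measures the gain.

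### 4.2. The Comparison Chain

**Assumption 1.** There are constants $L_P>0$, $L_x\ge0$, $\rho\in[0,1)$, $\sigma\ge0$ and $B\in(0,\infty]$ for which the following hold for all $t,h,h',x,x'$.

1. We have $p_t^\star(\cdot\mid h)=\nu_t(\cdot\mid h)*\mathcal N(0,\sigma^2I)$, where
$$W_1\big(\nu_t(\cdot\mid h),\nu_t(\cdot\mid h')\big)\le\min\{L_P\|h-h'\|,B\}.$$
2. We have $\|f_\phi(h,x)-f_\phi(h',x')\|\le\rho\|h-h'\|+L_x|x-x'|$.

With $\sigma=0$ and $B=\infty$, this is the assumption behind (1). When $\sigma>0$, the constant $L_P$ refers to the law before the last noise injection. The range $B$ is finite if that law has bounded support. It is also finite for a gated recurrent unit, since one can take $B=L_P\operatorname{diam}\mathcal H$. Write

$$
a=L_PL_x,\quad\kappa=\frac a{1-\rho},\quad\lambda=\rho+a,\quad\ell=\frac B\sigma,\quad\Lambda=\frac{\ell^2}{1-\rho},\quad\mathcal E=\varepsilon_{\rm gen}+\frac{L_P\varepsilon_f}{1-\rho}+L_PE_0 .
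$$

For $z\ge0$, let $U_z$ be the value at time one of $z+2\sigma W_s$, absorbed at zero, where $W$ is a standard Brownian motion. Then $\mathbb EU_z=z$. For $\sigma>0$, the reflection principle gives

$$
\mathbb P(U_z>y)=\Phi\Big(\frac{y+z}{2\sigma}\Big)-\Phi\Big(\frac{y-z}{2\sigma}\Big),\qquad y\ge0, \tag{3}
$$

where $\Phi$ is the standard normal distribution function. The *comparison chain* $(R_t)$ on $[0,\infty)$ has transition operator

$$
Q\psi(r)=\mathbb E\,\psi(\rho r+aU_{r\wedge B}). \tag{4}
$$

Put $\psi_0(r)=r\wedge B$, $\psi_k=Q^k\psi_0$ and $g_k=\operatorname{Lip}(\psi_k)$. The amplification factor is

$$
\mathcal A=1+a\sum_{k\ge0}g_k. \tag{5}
$$

By scaling, it depends only on $(\kappa,\rho,\ell)$.

### 4.3. Theoretical Analysis

**Theorem 1 (Forecasting Error Bound at Every Gain).** *Under Assumption 1, there is a Markov coupling of the rollouts such that, for all $t\ge1$,*

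$$
\Delta_t\le\mathbb E|\hat x_t-x_t|\le\varepsilon_{\rm gen}+(a\varepsilon_{\rm gen}+L_P\varepsilon_f)\sum_{k=0}^{t-2}g_k+g_{t-1}L_PE_0\le\mathcal A\,\mathcal E. \tag{6}
$$

*If $\kappa<1$, then $\mathcal A\le1/(1-\kappa)$. If $\kappa\ge1$ and $\ell<\infty$, then*

$$
\mathcal A\le7\kappa(1+\ell)\Big\lceil\frac1{1-\rho}\log\frac{2\kappa(1+\ell)}{1-\rho}\Big\rceil\exp\Big\{\frac{2+\log2\kappa}{1-\rho}\Big(\frac{\ell^2}8+\frac\ell2\Big)\Big\}. \tag{7}
$$

Theorem 1 contains (1). In both cases $(g_k)$ is summable, so the initial error is eventually forgotten. One coupling serves all periods, so (6) also controls path quantities. For example, the laws of average demand over the horizon differ by at most $\mathcal A\mathcal E$ in $W_1$.

Let $\mathcal A^\star=\mathcal A^\star(\kappa,\rho,\ell)$ be the infimum of the constants $C$ with the following property: every instance of Assumption 1 with these parameters, in any dimensions and over any horizon, has a coupling with $\overline\Delta\le C\mathcal E$. Theorem 1 gives $\mathcal A^\star\le\mathcal A$.

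**Theorem 2 (Optimal Factor up to the Margin).** *For $\kappa\le1$ and $1\le\ell<\infty$,*

$$
\frac1{32}\min\Big\{\frac1{1-\kappa},\Lambda\Big\}\le\mathcal A^\star\le\mathcal A\le\min\Big\{\frac1{1-\kappa},36\Lambda\Big\}.
$$

*For fixed $\kappa<1$ and $\rho$, we have $\mathcal A^\star\to1/(1-\kappa)$ as $\ell\to\infty$.*

The constant in (1) is thus the noiseless limit. It has the wrong order when $1-\kappa$ is much smaller than $1/\Lambda$.

For $\kappa>1$, define

$$
\Gamma=\begin{cases}(\lambda^2-1)/(1-\rho^2),&\rho\lambda\le1,\\ \kappa^2/(1+\rho)^2,&\rho\lambda>1.\end{cases}
$$

Let $n$ be the least nonnegative integer with $\Gamma\rho^{2n+1}\le1$. With the convention $0^0=1$, set

$$
q=\Gamma\rho^{2n},\qquad J=n+\frac{1+\rho}{1-\rho}\cdot\frac q{1+q}. \tag{8}
$$

**Theorem 3 (Optimal Exponent beyond the Margin).** *Let $\kappa>1$.*

1. *There is a constant $C_{\kappa,\rho}$ such that $\log\mathcal A^\star\le\log\mathcal A\le J\ell^2/8+C_{\kappa,\rho}(1+\ell)$ for all finite $\ell$.*
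2. *If $\rho(\lambda^2-1)\le1-\rho^2$, which holds whenever $\kappa\le2$, then*
$$\lim_{\ell\to\infty}\frac8{\ell^2}\log\mathcal A^\star=J=\frac{(1+\rho)(\lambda^2-1)}{(1-\rho)(\lambda^2-\rho^2)}.$$
*In all other cases, $\liminf_{\ell\to\infty}8\ell^{-2}\log\mathcal A^\star\ge J-\frac12$.*
3. *As $\rho\uparrow1$, both $\liminf_{\ell\to\infty}8\Lambda^{-1}\log\mathcal A^\star$ and $\limsup_{\ell\to\infty}8\Lambda^{-1}\log\mathcal A^\star$ converge to*
$$\Psi(\kappa)=\begin{cases}2(1-1/\kappa),&1<\kappa\le2,\\ 1+\log(\kappa/2),&\kappa\ge2.\end{cases}$$

The number $J$ is the noise energy that our coupling spends to bring two separated rollouts together. At moderate gain, it pushes their outputs only part of the way toward each other. At high gain, it makes the outputs equal and then holds them equal while the states forget. This waiting time produces the logarithm, and $\Psi''$ jumps at $\kappa=2$.

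Two corollaries connect the bound to practice. The first puts the assumptions on the trained model and compares it with arbitrary data.

**Corollary 1 (Teacher-forced Error).** *Let Assumption 1 hold with $p_\theta$ in place of $p_t^\star$. Let $(x_t)$ be any integrable process, and set $h_t=f_\phi(h_{t-1},x_t)$ with a deterministic $h_0=\hat h_0$. Then there is a coupling with*

$$
\sup_t\mathbb E|\hat x_t-x_t|\le\mathcal A\,\sup_t\mathbb E\,W_1\big(\mathrm{Law}(x_t\mid x_{1:t-1}),\,p_\theta(\cdot\mid h_{t-1})\big).
$$

The second covers samplers that end with a noiseless denoising step, as CDLF does.

**Corollary 2 (Deterministic Last Step).** *Let Assumption 1 hold with $\ell<\infty$, except that $p_t^\star(\cdot\mid h)$ is the image of $\nu_t(\cdot\mid h)*\mathcal N(0,\sigma^2I)$ under a map $\Theta(\cdot,h)$ satisfying*

$$|\Theta(y,h)-\Theta(y',h')|\le K_y|y-y'|+K_h\|h-h'\|.$$

*If $\rho+L_xK_h<1$, then some coupling has $\overline\Delta\le C\mathcal E$, with $C$ independent of the horizon and the dimensions.*

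For CDLF, $K_h$ is $\sqrt{\beta_1/(1-\beta_1)}$ times the Lipschitz constant in $h$ of the noise-prediction network at its last step, where $\beta_1$ is the first variance of the schedule. The earlier denoising steps may have any finite gain.

## 5. Worst-Case Studies

The lower bounds come from two families with scalar outcomes. In both, $B=2$, $\sigma=2/\ell$ and $\varepsilon_f=E_0=0$. The trained generator also satisfies Assumption 1(1) with the same constants. We write $[v]=\max\{-1,\min\{1,v\}\}$ and let $(\xi_t)$ be independent standard normal variables.

### 5.1. Study 1: A Persistent Bias

The benchmark is

$$
x_t=[h_{t-1}]+\sigma\xi_t,\qquad h_t=\rho h_{t-1}+ax_t,\qquad h_0=0,
$$

so $L_P=1$ and $L_x=a$. The trained generator adds a constant $\varepsilon>0$ to each output. For $\kappa\le1$, this bias accumulates until contraction balances it or noise carries the state into saturation. These two mechanisms give the two terms in Theorem 2.

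### 5.2. Study 2: Rare Shocks and a Delay Line

Fix an integer $m\ge0$, with $m=0$ if $\rho=0$. Set $c=a\rho^m/(1+\rho)$ and

$$
w_k=\begin{cases}c,&1\le k\le m,\\ a\rho^{k-1},&k>m,\end{cases}\qquad\bar w=\sum_{k\ge1}w_k=c\Big(m+\frac{1+\rho}{1-\rho}\Big). \tag{9}
$$

The benchmark is

$$
x_t=[V_t]+\sigma\xi_t,\qquad V_t=\sum_{k\ge1}w_kx_{t-k},\qquad x_t=1\ \text{ for }t\le0. \tag{10}
$$

To put (10) in recurrent form, give $\mathbb R^{m+1}$ the $1$-norm. Let $f(h,x)=\rho\mathbf Sh+x\mathbf e_1$, where $\mathbf S\mathbf e_i=\mathbf e_{\min\{i+1,m+1\}}$, and start from the state generated by the constant past. The coordinates of $h_{t-1}$ are $\rho^{k-1}x_{t-k}$ for $k\le m$, followed by $\sum_{k>m}\rho^{k-1}x_{t-k}$. Hence $V_t$ is a linear form in $h_{t-1}$ with coefficients $w_k\rho^{1-k}\in[0,a]$. Assumption 1 holds with $L_x=1$ and $L_P=a$.

When $\bar w>1$, the system has a high regime and a low regime. The trained generator adds a rare downward shock of fixed size, which moves the rollout to the low regime. The amplification is then at least proportional to the lifetime of a regime.

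## 6. Concluding Remarks

With Gaussian noise and a saturating generator, horizon-uniform consistency does not need a stability margin. The threshold $\kappa=1$ separates polynomial from exponential worst-case amplification. Thus Theorem 2 permits gains up to one, while Theorem 3 gives a quantitative reason to avoid larger gains when noise is low and memory is long.

Some questions remain open. For fixed $\rho$ outside the exact range of Theorem 3(2), we locate the exponent only in $[J-\frac12,J]$. The examples for $\kappa\le2$ have a scalar state, but the delay lines use the $1$-norm, and Euclidean latent spaces might allow a smaller exponent for $\kappa>2$. Finally, the lower bounds concern the worst case under Assumption 1, and a particular trained network may do much better.

# Appendix

Appendices A, B and C prove Theorems 1, 2 and 3, respectively. We use two standard facts.

- Optimal $W_1$ couplings can be chosen measurably in their marginals (Villani 2009, Corollary 5.22).
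- The laws $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ have a coupling whose distance is distributed as $U_{|y-y'|}$. It is obtained by running two Brownian motions for unit time, as mirror images until they meet and together afterwards (Lindvall and Rogers 1986).

## A. Proof of Theorem 1

### A.1. Lemmas for the Proof of Theorem 1

Let $\mathcal C$ be the set of concave, nondecreasing, Lipschitz functions on $[0,\infty)$ that vanish at zero. For $\psi\in\mathcal C$, we have $\operatorname{Lip}(\psi)=\lim_{r\downarrow0}\psi(r)/r$.

**Lemma A.1 (Concavity is preserved).** *Let $\psi\in\mathcal C$. For each $s\ge0$, the function $z\mapsto\mathbb E\psi(s+aU_z)$ is concave and nondecreasing. Moreover, $Q\psi\in\mathcal C$ and $\operatorname{Lip}(Q\psi)\le\lambda\operatorname{Lip}(\psi)$.*

*Proof.* The functions $r\mapsto\epsilon^{-1}\int_0^\epsilon(\psi(r+u)-\psi(u))\,du$ belong to $\mathcal C\cap C^1$, have no larger Lipschitz constant, and converge uniformly to $\psi$. We may therefore assume $\psi\in C^1$.

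Let $F(s,z)=\mathbb E\psi(s+aU_z)$. By (3), $F(s,z)-\psi(s)$ is the expectation at $z+2\sigma\xi$ of the odd extension of $y\mapsto\psi(s+ay)-\psi(s)$, where $\xi$ is standard normal. This is also true when $\sigma=0$. Hence $F$ is $C^1$, with

$$
\partial_zF=a\,\mathbb E\psi'(s+a|z+2\sigma\xi|),\qquad\partial_sF=\mathbb E\psi'(s+aU_z).
$$

Both $|z+2\sigma\xi|$ and $U_z$ increase stochastically with $z\ge0$, the latter by (3). Since $\psi'$ is nonnegative and nonincreasing, both partial derivatives are nonnegative and nonincreasing in each variable. This proves the first claim. For $r\ne B$,

$$
(Q\psi)'(r)=\rho\,\partial_sF(\rho r,r\wedge B)+\mathbf 1_{\{r<B\}}\partial_zF(\rho r,r\wedge B).
$$

This is nonincreasing in $r$ and lies in $[0,\lambda\operatorname{Lip}(\psi)]$. Finally, $Q\psi(0)=0$. $\square$

The next lemma bounds $\mathcal A$ through the probability that the chain nearly reaches zero.

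**Lemma A.2 (Return estimate).** *Let $\kappa\ge1$, $B=1$, $\ell<\infty$ and $\delta=(1-\rho)/(1+\ell)$. If the chain started at $\bar r=2\kappa$ satisfies $\mathbb P(R_N\le\delta)\ge p>0$, then $\mathcal A\le7\kappa(1+\ell)N/p$.*

*Proof.* Fix $j\ge1$. Put $G=\sum_{k<j}\psi_k\in\mathcal C$ and $S=\sum_{k<j}g_k=\operatorname{Lip}(G)$.

Concavity and monotonicity give $\psi_k(y)\le\psi_k(\bar r)(\mathbf 1_{\{y>0\}}+y/\bar r)$. By (3), $\mathbb P(U_z>0)\le\ell z/2$. Also $a/\bar r\le1/2$. Therefore

$$
\psi_{k+1}(r)\le\rho g_kr+\mathbb E\psi_k(aU_{r\wedge1})\le\Big(\rho g_k+\frac{1+\ell}2\psi_k(\bar r)\Big)r.
$$

The bracket bounds $g_{k+1}$. Summing over $k<j$ and using $g_0=1$ gives

$$
(1-\rho)S\le1+\frac{1+\ell}2G(\bar r). \tag{A.1}
$$

Since $R_N\ge\rho^N\bar r$, the hypothesis forces $N\ge1$ and $\rho^N\le1/2$. From $\mathbb ER_t\le\rho\,\mathbb ER_{t-1}+a$ we get $\mathbb ER_N\le\kappa(1+\rho^N)\le\frac34\bar r$.

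Let $s\ge0$ be a supergradient of $G$ at $\bar r$. The function $G(\bar r)+s(y-\bar r)-G(y)$ is nonnegative, and for $y\le\delta$ it is at least $G(\bar r)-s\bar r-G(\delta)$. Its expectation at $R_N$ is thus at least $p/4$ times this last number. It follows that

$$
\mathbb EG(R_N)\le G(\bar r)-\frac{s\bar r}4-\frac p4\big(G(\bar r)-s\bar r-G(\delta)\big)\le G(\bar r)-\frac p4\big(G(\bar r)-G(\delta)\big).
$$

Since $0\le\psi_k\le1$, we also have $G(\bar r)\le N+\mathbb EG(R_N)$. Hence $G(\bar r)\le4N/p+\delta S$. Substitution in (A.1) gives $(1-\rho)S\le2+4(1+\ell)N/p$. Let $j\to\infty$ and use $a=\kappa(1-\rho)$ in (5). $\square$

### A.2. Proof of Theorem 1

*The coupling.* Given the past, make three draws.

1. Draw $(Y',Y)$ from an optimal coupling of $\nu_t(\cdot\mid\hat h_{t-1})$ and $\nu_t(\cdot\mid h^\star_{t-1})$.
2. Add reflection-coupled Gaussian noise to obtain $(x_t',x_t)$.
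3. Draw $\hat x_t$ given $x_t'$ from an optimal coupling of $p_\theta(\cdot\mid\hat h_{t-1})$ and $p_t^\star(\cdot\mid\hat h_{t-1})$.

Given the joint past, $\hat x_t$ and $x_t$ have the required laws. In particular, $\Delta_t\le\mathbb E|\hat x_t-x_t|$.

*The error recursion.* Put $r_t=L_P\|\hat h_t-h_t^\star\|$. Assumption 1(2) gives

$$
r_t\le\rho r_{t-1}+a|x_t'-x_t|+\eta_t, \tag{A.2}
$$

where

$$
\eta_t=a|\hat x_t-x_t'|+L_P\|f_\phi(h^\star_{t-1},x_t)-f^\star(h^\star_{t-1},x_t)\|,\qquad\mathbb E\eta_t\le\bar\eta:=a\varepsilon_{\rm gen}+L_P\varepsilon_f.
$$

Given the past, $|Y'-Y|$ has mean at most $r_{t-1}\wedge B$. By Lemma A.1 and Jensen's inequality, the conditional mean of $\psi_k(\rho r_{t-1}+a|x_t'-x_t|)$ is at most $\psi_{k+1}(r_{t-1})$. Hence $\mathbb E\psi_k(r_t)\le\mathbb E\psi_{k+1}(r_{t-1})+g_k\bar\eta$. Iteration gives

$$
\mathbb E\psi_0(r_{t-1})\le g_{t-1}L_PE_0+\bar\eta\sum_{k=0}^{t-2}g_k. \tag{A.3}
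$$

Since $\mathbb EU_z=z$, we have $\mathbb E|\hat x_t-x_t|\le\varepsilon_{\rm gen}+\mathbb E\psi_0(r_{t-1})$. This proves the middle inequality of (6).

For the last inequality, we may assume $\mathcal A<\infty$. Lemma A.1 gives $g_{k+1}\le(\rho+a)g_k$. Summing shows that $(1-\rho)\sum_kg_k\le\mathcal A$. Telescoping $g_{k+1}-g_k\le ag_k$ shows that $g_k\le\mathcal A$. Together with (5), these bounds complete (6).

*The size of $\mathcal A$.* If $\kappa<1$, then $g_k\le\lambda^k$ gives $\mathcal A\le1+a/(1-\lambda)=1/(1-\kappa)$.

Let $\kappa\ge1$, scale to $B=1$, and let $N$ be the ceiling in (7). Then $2\kappa\rho^N\le\delta$. For $v\ge0$, Jensen's inequality gives

$$
2\Phi(-v)=e^{-v^2/2}\,\mathbb Ee^{-v|\xi|}\ge e^{-v^2/2-v}. \tag{A.4}
$$

Put $z_t=\min\{1,2\kappa\rho^t\}$. For the chain started at $2\kappa$, the first $N$ variables $U$ all vanish with probability

$$
\prod_{t=0}^{N-1}2\Phi(-\ell z_t/2)\ge\exp\Big\{-\Big(\frac{\ell^2}8+\frac\ell2\Big)\sum_{t\ge0}z_t\Big\}.
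$$

On this event $R_N\le\delta$. Moreover,

$$
\sum_{t\ge0}z_t\le1+\int_0^\infty\min\{1,2\kappa e^{-(1-\rho)t}\}\,dt\le\frac{2+\log2\kappa}{1-\rho}.
$$

Lemma A.2 now gives (7). $\square$

### A.3. Proofs of the Corollaries

For Corollary 1, let the model rollout play the benchmark and let the data play the perturbed rollout. In the third draw, use the conditional law of the data. That draw enters the proof only through its expected cost, which is now the teacher-forced error. The transition and initial errors are zero.

For Corollary 2, apply $\Theta$ after the second draw. Let $Z_t$ be the distance before $\Theta$ is applied, so that

$$|x_t'-x_t|\le K_yZ_t+K_hr_{t-1}/L_P.$$

With $\rho'=\rho+L_xK_h<1$, inequality (A.2) becomes $r_t\le\rho'r_{t-1}+aK_yZ_t+\eta_t$. The derivation of (A.3) applies with parameters $(\rho',aK_y)$, and the corresponding $g_k$ are summable by Theorem 1. Thus $\mathbb EZ_t\le\mathbb E\psi_0(r_{t-1})\le C_1\mathcal E$. Taking expectations in the recursion gives $\sup_t\mathbb Er_t\le C_2\mathcal E$, and the claim follows. $\square$

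## B. Proof of Theorem 2

### B.1. Upper Bound

By Theorem 1, it remains to prove $\mathcal A\le36\Lambda$. Scale to $B=1$, so that $\sigma=1/\ell\le1$. Put $\bar a=1-\rho\ge a$ and $z=r\wedge1$. By (3) and the concavity of $\Phi$ on $[0,\infty)$,

$$
\mathbb P(U_z>z+\sigma)=\Phi(\tfrac12+z/\sigma)-\Phi(\tfrac12)\ge z\big(\Phi(\tfrac32)-\Phi(\tfrac12)\big)\ge0.24z.
$$

Apply the inequality $e^{-u}\ge1-u+\frac13\min\{u^2,1\}$ to the centered variable $u=\bar a(U_z-z)$. Since $\rho r+\bar az\le r$ and $\bar a\sigma\le1$,

$$
\mathbb Ee^{-(\rho r+\bar aU_z)}\ge e^{-r}(1+0.08\,\bar a^2\sigma^2z).
$$

Let $\psi(r)=34(\bar a\sigma)^{-2}(1-e^{-r})+r/\bar a$. This function is increasing, and $34\times0.08>e$. Hence

$$
\psi(r)-Q\psi(r)\ge\psi(r)-\mathbb E\psi(\rho r+\bar aU_z)\ge e^{1-r}z+(r-1)_+\ge\psi_0(r).
$$

Telescoping gives $\sum_k\psi_k\le\psi$, so $\sum_kg_k\le\psi'(0)$. Therefore $\mathcal A\le1+\bar a\psi'(0)=2+34\Lambda\le36\Lambda$.

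### B.2. Lower Bound

Use Study 1. The first period shows $\mathcal A^\star\ge1$, which settles $a=0$. Let $a>0$, and let $T_0$ be the first time at which $|h_t|\ge1$. For $t\le T_0$, we have $h_t=\lambda h_{t-1}+a\sigma\xi_t$ with $\lambda\le1$. Thus, for every integer $j\ge0$,

$$
\mathbb P(T_0\le j)\le\mathbb Eh_{j\wedge T_0}^2\le ja^2\sigma^2.
$$

To compare means, drive both rollouts with the same noise. Monotonicity gives $\hat h_t\ge h_t$ and $\hat x_t-x_t\ge\varepsilon$. On $\{T_0>j\}$, for all sufficiently small $\varepsilon$,

$$\hat x_{j+1}-x_{j+1}=\varepsilon\Big(1+a\sum_{k<j}\lambda^k\Big).$$

Since $\mathcal E=\varepsilon$, inequality (2) and Fatou's lemma yield

$$
\mathcal A^\star\ge1+(1-ja^2\sigma^2)\,a\sum_{k<j}\lambda^k. \tag{B.1}
$$

For $\kappa<1$, letting $\ell\to\infty$ and then $j\to\infty$ proves the stated limit.

Now take $j=\lfloor1/(2a^2\sigma^2)\rfloor$, so that $a(j+1)\ge\ell^2/(8a)\ge\Lambda/8$. We have $a\le1$ and $\sum_{k\le j}\lambda^k\ge\frac12\min\{j+1,1/(1-\lambda)\}$. Hence (B.1) gives

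$$
\mathcal A^\star\ge\frac12+\frac a2\sum_{k\le j}\lambda^k\ge\frac12+\frac14\min\Big\{\frac\Lambda8,\frac\kappa{1-\kappa}\Big\}\ge\frac1{32}\min\Big\{\Lambda,\frac1{1-\kappa}\Big\}.\qquad\square
$$

## C. Proof of Theorem 3

Throughout this appendix $\kappa>1$, and so $\lambda>1$.

### C.1. Lemmas for the Proof of Theorem 3

The first lemma gives the upper bound. The other three compute an energy barrier for Study 2 and turn it into a lower bound.

**Lemma C.1 (Steering).** *We have $\log\mathcal A\le J\ell^2/8+C_{\kappa,\rho}(1+\ell)$.*

*Proof.* Scale to $B=1$. We first define target distances $d_t\ge0$ and pushes $u_t\ge0$ for $t\in\mathbb Z$. Write $y_t=a\sum_{k\ge0}\rho^kd_{t-k}$.

Let $\alpha=(1+\rho)q/(1+q)$, which is at most $1$ because $q\rho\le1$. Set $u_{-k}=1$ for $0\le k<n$ and $u_{-k}=\alpha\rho^{k-n}$ for $k\ge n$. For $t\le0$, set $d_t=1-u_t$. Then

$$
y_0=a\rho^n\Big(\frac1{1-\rho}-\frac\alpha{1-\rho^2}\Big)=\frac{\kappa\rho^n}{1+q}.
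$$

Let $\omega=\max\{\rho,1/\lambda\}<1$. For $t\ge1$, set

$$d_t=\frac{\omega-\rho}a\,y_{t-1},\qquad u_t=y_{t-1}-d_t=\frac{\lambda-\omega}a\,y_{t-1}.$$

Then $y_t=\omega^ty_0$. In both cases of the definition of $\Gamma$, we have $(\lambda-\omega)^2/(1-\omega^2)=(1-\rho^2)\Gamma$. Summing separately over $t\le0$ and $t\ge1$ gives

$$
\sum_tu_t^2=n+\frac{1+\rho}{1-\rho}\cdot\frac{q^2}{(1+q)^2}+\frac{1+\rho}{1-\rho}\cdot\frac q{(1+q)^2}=J.
$$

The sum $\sum_tu_t$ is finite and depends only on $(\kappa,\rho)$.

Take $\delta$ from Lemma A.2, and let $L$ be the least positive integer with $2\kappa\omega^L\le\delta/2$. Then $L=O_{\kappa,\rho}(\log(2+\ell))$. Start the chain from $2\kappa$ at time $-L$. Consider the event that the variable $U$ used at time $t$ is at most $d_t$ for every $-L<t\le L$. As long as these conditions hold, $R_t\le y_t+2\kappa\rho^{t+L}$. In particular, $R_L\le\delta$ on this event.

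If the conditions hold before time $t$, then

$$(R_{t-1}\wedge1)-d_t\le\tilde u_t:=u_t+2\kappa\rho^{t-1+L}\mathbf 1_{\{t\ge1\}}.$$

The corrections satisfy $\sum_t(\tilde u_t-u_t)\le1/(1+\ell)$. By (3), the condition at time $t$ then has conditional probability at least $\Phi(-\ell\tilde u_t/2)$. By (A.4), the whole event has probability at least

$$
4^{-L}\exp\Big\{-\frac{\ell^2}8\Big(\sqrt J+\frac1{1+\ell}\Big)^2-\frac\ell2\Big(1+\sum_tu_t\Big)\Big\}.
$$

Apply Lemma A.2 with $N=2L$. $\square$

Now fix weights (9) with $\bar w>1$, and put $P(y)=(y-\bar w+1)_+$. Call $H>0$ a *barrier* if, for every real sequence with $\sum_ie_i^2\le H$, the solution of

$$
Y_t=\sum_{1\le i<t}w_{t-i}\big(P(Y_i)+e_i\big),\qquad t\ge1, \tag{C.1}
$$

satisfies $Y_t\le\bar w$ for all $t$. In (10), the deficit $Y_t=\bar w-V_t$ follows (C.1) with $e_t=-\sigma\xi_t$, as long as all earlier values of $V$ are at least $-1$. A barrier is therefore an amount of noise energy that cannot make $V_t$ negative.

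**Lemma C.2 (Energy barriers).** *For every $m$ with $\bar w>1$, the number*

$$
H_m=\frac{\bar w-1}c=m+\frac{1+\rho}{1-\rho}\Big(1-\frac1{\kappa\rho^m}\Big)
$$

*is a barrier. For $m=0$, so is*

$$
H_*=\frac{(1+\rho)(\lambda^2-1)}{(1-\rho)(\lambda^2-\rho^2)}.
$$

*Proof.* Fix $e$ and $t$. Define $\mu_0=1$ and, successively for $i\ge1$,

$$
v_i=\sum_{0\le j<i}w_{i-j}\mu_j,\qquad\mu_i=\begin{cases}v_i,&i<t\text{ and }P(Y_{t-i})>0,\\0,&\text{otherwise.}\end{cases}
$$

Let $M=\sum_{i\ge0}\mu_i$. By (C.1),

$$\sum_{0\le j<t}\mu_jY_{t-j}=\sum_{1\le i<t}v_i\big(P(Y_{t-i})+e_{t-i}\big).$$

For $1\le i<t$, we also have $\mu_iY_{t-i}=v_iP(Y_{t-i})+(\bar w-1)\mu_i$. Subtraction gives

$$
Y_t-\bar w=\sum_{1\le i<t}v_ie_{t-i}-\big((\bar w-1)M+1\big).
$$

By the Cauchy–Schwarz inequality, $H$ is a barrier if we always have

$$
H\sum_{i\ge1}v_i^2\le\big((\bar w-1)M+1\big)^2. \tag{C.2}
$$

*General $m$.* The weights satisfy the autocorrelation identity

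$$
\sum_{k\ge1}w_kw_{k+d}=c\sum_{k>d}w_k,\qquad d\ge0.
$$

Indeed, for $d\le m$ the left side equals

$$
c^2\Big(m-d+\frac{1+\rho}{1-\rho}(1-\rho^d)+\frac{1+\rho}{1-\rho}\rho^d\Big)=c^2\Big(m-d+\frac{1+\rho}{1-\rho}\Big),
$$

which is the right side. For $d\ge m$, increasing $d$ by one multiplies both sides by $\rho$. Consequently,

$$
\sum_iv_i^2=c\sum_{j,j'\ge0}\mu_j\mu_{j'}\Big(\bar w-\sum_{k\le|j-j'|}w_k\Big)=c\Big(\bar wM^2-2\sum_{j\ge1}\mu_j\sum_{i=1}^jv_i\Big).
$$

Since $v_i\ge\mu_i\ge0$, the subtracted term is at least $(M-1)^2$. Thus

$$\sum_iv_i^2\le c\big((\bar w-1)M^2+2M-1\big),$$

which implies (C.2) for $H_m$.

*The case $m=0$.* Let $I=\{i\ge1:\mu_i=0\}$. Here $v_{i+1}=\rho v_i+a\mu_i$, so $v_{i+1}=\rho v_i$ for $i\in I$ and $v_{i+1}=\lambda v_i$ otherwise. Also $v_i\to0$. Since $\sum_i(v_i^2-v_{i+1}^2)\ge0$, we obtain

$$
\sum_iv_i^2\le\frac{\lambda^2-\rho^2}{\lambda^2-1}\sum_{i\in I}v_i^2.
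$$

Let $\Sigma_i=(1-\rho)\sum_{j\in I,\,j\ge i}v_j$. This is the total future decrease of $v$, so $\Sigma_i\ge v_i$. For $i\in I$,

$$
(1-\rho^2)v_i^2=(\Sigma_i-\Sigma_{i+1})(v_i+v_{i+1})\le\Sigma_i^2-\Sigma_{i+1}^2.
$$

Summing gives $\sum_{i\in I}v_i^2\le\frac{1-\rho}{1+\rho}\big(\sum_{i\in I}v_i\big)^2$. Finally,

$$\sum_{i\in I}v_i=\sum_{i\ge1}(v_i-\mu_i)=\bar wM-(M-1).$$

These three relations prove (C.2) for $H_*$. $\square$

Over a long horizon the total noise energy is large. The next lemma shows that only its concentration in short windows matters.

**Lemma C.3 (Persistence).** *Let $H$ be a barrier and let $\vartheta\in(0,1)$. There is an integer $N$, depending only on $(w,H,\vartheta)$, with the following property. Run (10) with $-e_t$ in place of $\sigma\xi_t$. If $\sum e_t^2\le\vartheta^2H$ on every interval of at most $N$ periods in $\{1,\dots,T\}$, then $V_t\ge1-\vartheta$ for $1\le t\le T$.*

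*Proof.* Set

$$
C_0=1+\sqrt H,\qquad\zeta=(1-\vartheta)(\bar w-1),\qquad\epsilon=\frac\zeta{2(\bar w+1)},\qquad K=1+\lceil2/\zeta\rceil.
$$

Choose $L\ge1$ with $C_0\sum_{k>L}w_k\le\epsilon$, and let $N=KL\lceil H/\epsilon^2\rceil$.

We argue by induction on $t$. Suppose $V_i\ge1-\vartheta$ for $1\le i<t$. Then $Y=\bar w-V$ satisfies (C.1) up to time $t$. For $1\le i<t$, we have $P(Y_i)\le\vartheta$ and $P(Y_i)+e_i\le C_0$.

*Step 1: a recent recovery.* We claim that some $j$ with $\max\{0,t-N\}\le j<t$ satisfies

$$
\sum_{1\le i\le j}w_{s-i}\big(P(Y_i)+e_i\big)\le\zeta\qquad\text{for all }s>j. \tag{C.3}
$$

If $t\le N$, take $j=0$. Otherwise, split $\{t-N,\dots,t-1\}$ into stretches of length $KL$. One stretch has energy at most $\epsilon^2$, so $|e_i|\le\epsilon$ on it. Divide that stretch into $K$ blocks of length $L$.

We show that $P(Y_i)\le b_k:=(\vartheta-k\zeta/2)_+$ on blocks $k+1,\dots,K$. This holds for $k=0$. Assume it for $k$, and let $i$ lie in block $k+2$ or later. Separating the last $L$ periods from the earlier ones gives

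$$Y_i\le\bar w(b_k+\epsilon)+\epsilon=\bar wb_k+\zeta/2.$$

Hence

$$
Y_i-\bar w+1\le b_k-(\bar w-1)(1-b_k)+\zeta/2\le b_k-\zeta/2,
$$

which proves the statement for $k+1$. In particular, $P(Y_i)=0$ on the last block. If $j$ is the end of that block, the sum in (C.3) is at most $\bar w\epsilon+\epsilon\le\zeta$.

*Step 2: applying the barrier.* Let $\tilde Y$ solve (C.1) with inputs $e_{j+i}/\vartheta$ for $1\le i<t-j$ and zero afterwards. These inputs have energy at most $H$, so $\tilde Y_s\le\bar w$ for all $s$.

The function $P$ is nondecreasing and satisfies $P(\vartheta y+\zeta)=\vartheta P(y)$. By (C.3) and induction on $s$, we get $Y_{j+s}\le\vartheta\tilde Y_s+\zeta$ for $1\le s\le t-j$. Therefore $Y_t\le\vartheta\bar w+\zeta=\bar w-(1-\vartheta)$, that is, $V_t\ge1-\vartheta$. $\square$

**Lemma C.4 (Barriers force amplification).** *If $H$ is a barrier, then $\liminf_{\ell\to\infty}8\ell^{-2}\log\mathcal A^\star\ge H$.*

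*Proof.* Fix $\vartheta\in(0,1)$, and take $N$ and $C_0$ from Lemma C.3. Set

$$
T=\Big\lfloor\tfrac12(1-\vartheta)^{N/2}e^{\vartheta^3H\ell^2/8}\Big\rfloor,\qquad b=(C_0+1)\Big(m+\frac{1+\rho}{1-\rho}\Big),
$$

and let $\ell$ be large enough that $T\ge2$. The trained rollout follows (10), except that in each period it independently subtracts $b$ from the output with probability $1/(T-1)$. Thus $\mathcal E\le b/(T-1)$. To compare means, drive both rollouts with the same $(\xi_t)$. Monotonicity gives $\hat V_t\le V_t$.

Let $\Omega$ be the event that $(\sigma\xi_t)_{t\le T}$ satisfies the window condition of Lemma C.3. We have $\mathbb Ee^{\vartheta\xi^2/2}=(1-\vartheta)^{-1/2}$ and $1/(2\sigma^2)=\ell^2/8$. A union bound and Markov's inequality give

$$
\mathbb P(\Omega^c)\le T(1-\vartheta)^{-N/2}e^{-\vartheta^3H\ell^2/8}\le\tfrac12.
$$

On $\Omega$, Lemma C.3 gives $V_T\ge1-\vartheta$.

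Suppose that $\Omega$ holds and a shock occurs at some time $j<T$. Then $\hat x_i\le C_0$ for all $i\le j$, and $\hat x_j\le C_0-b$. By (9), $\sum_{i\ge k}w_i\le(m+\frac{1+\rho}{1-\rho})w_k$ for every $k$. Hence, for $t>j$,

$$
\sum_{i\le j}w_{t-i}\hat x_i\le C_0\sum_{k\ge t-j}w_k-bw_{t-j}\le-\sum_{k\ge t-j}w_k.
$$

The right side is the contribution of a past identically equal to $-1$. By monotonicity, $\hat V$ stays below the shock-free system restarted at time $j$ from that past. Lemma C.3, with signs reversed, gives $\hat V_T\le-(1-\vartheta)$.

A shock before time $T$ has probability at least $1-e^{-1}>1/2$, independently of $\Omega$. Therefore

$$\mathbb Ex_T-\mathbb E\hat x_T\ge\mathbb E\big([V_T]-[\hat V_T]\big)\ge(1-\vartheta)/2.$$

By (2), $\mathcal A^\star\ge(1-\vartheta)(T-1)/(2b)$. Neither $N$ nor $b$ depends on $\ell$. Let $\ell\to\infty$ and then $\vartheta\uparrow1$. $\square$

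### C.2. Proof of Theorem 3

*Part 1* follows from Lemma C.1 and Theorem 1.

*Part 2.* By Lemmas C.2 and C.4, the lower limit is at least $H_*$ and at least every positive $H_m$. Since $\mathcal A^\star\ge1$, it is also at least every nonpositive $H_m$. We compare these numbers with $J$.

Suppose first that $\rho\lambda\le1$. Then $\Gamma\rho^2\le1$, so $n\le1$, and $H_*=\frac{1+\rho}{1-\rho}\cdot\frac\Gamma{1+\Gamma}$. If $n=0$, then $J=H_*$. If $n=1$, then $\rho<q\le1$, and

$$
J-H_*=1-\frac{(1+\rho)^2q}{(1+q)(\rho^2+q)}\le1-\frac{1+\rho}2\le\frac12.
$$

The condition $\rho(\lambda^2-1)\le1-\rho^2$ implies $\rho\lambda\le1$ and $n=0$, so it gives the exact limit. It holds for $\kappa\le2$, because then $\lambda^2-1\le(1-\rho)(3-\rho)$ and $\rho(3-\rho)\le1+\rho$.

Suppose next that $\rho\lambda>1$, or equivalently $\kappa>1+1/\rho$. Then $n\ge1$. The number $s=\sqrt q=\kappa\rho^n/(1+\rho)$ satisfies $\rho<s^2\le1/\rho$.

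If $s\ge1$, we use $H_n$:

$$
(1-\rho)\big(J-H_n-\tfrac12\big)=\frac1s-\frac{1+\rho}{1+s^2}-\frac{1-\rho}2.
$$

For fixed $s$, the right side is nondecreasing in $\rho$. At $\rho=s^{-2}$ it equals $-\frac12(1-1/s)^2\le0$.

If $s<1$, we use $H_{n-1}$:

$$
(1-\rho)\big(J-H_{n-1}-\tfrac12\big)=\frac\rho s-\frac{1+\rho}{1+s^2}+\frac{1-\rho}2.
$$

The right side is affine in $\rho$. It is negative at $\rho=0$ and equals $-\frac12(1-s)^2$ at $\rho=s^2$, so it is nonpositive in between. In every case, the lower limit is at least $J-\frac12$.

*Part 3.* By parts 1 and 2, both limits lie in $[(1-\rho)(J-\frac12),(1-\rho)J]$. It suffices to show that $(1-\rho)J\to\Psi(\kappa)$ as $\rho\uparrow1$. For $\kappa\le2$,

$$
(1-\rho)J=(1+\rho)\frac{(\kappa-1)(\lambda+1)}{\kappa(\lambda+\rho)}\longrightarrow2\Big(1-\frac1\kappa\Big).
$$

For $\kappa>2$, we have $\rho\lambda>1$ when $\rho$ is close to $1$. Then $\Gamma\to\kappa^2/4$, and $\rho<q\le1/\rho$ forces $q\to1$. Hence $\rho^n\to2/\kappa$ and $(1-\rho)n\to\log(\kappa/2)$. By (8), $(1-\rho)J\to1+\log(\kappa/2)$. $\square$
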